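# The Rate of Convergence of the Relaxation Method for Systems of Convex Inequalities of Finite Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of Eremin's relaxation method on consistent systems of convex inequalities of finite type, in particular polynomial and real-analytic ones. No Slater condition is assumed. The relaxation parameters need only be positive, stay below a constant smaller than 2, and have a divergent sum. For the maximal-residual rule and polynomials of even degree, the estimate is best possible over the parameter range of Eremin's theorem, including a logarithmic factor. With at least as many inequalities as unknowns, it is also best possible for each admissible parameter sequence decreasing to zero.

This note concerns the speed with which the relaxation method approaches a solution of a consistent system

$$f_j(x)\le 0\qquad (j=1,\dots,m),\tag{1}$$

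where the $f_j$ are continuously differentiable convex functions on $R^n$ and $n,m\ge2$. Theorem 1 of Eremin [1] establishes convergence, without a rate, when each step treats a most violated inequality and the relaxation parameters stay in a compact subinterval of $(0,2)$.

For convex polynomials of degree at most $d$, the best rate that we know to follow from earlier work is $k^{-1/(2d^n-2)}$ (see the remark in Section II). For the same method and the same polynomials we prove the rate

$$\Big(\frac{\ln k}{k}\Big)^{1/(2D-2)},\qquad D=\min\{d^{\,n-1},\ d^{\,m}/2\}.$$

For even $d$, neither the exponent nor the logarithm can be improved under these hypotheses. The upper estimate extends to all functions of finite type and to parameters that tend to zero. For $m\ge n$, even $d$ and parameters of order $k^{-\theta}$, the exact worst-case rate changes form at an explicit value of $\theta$.

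**I.** We first describe the process and prove four lemmas. Let $M\ne\emptyset$ be the solution set of (1), and put

$$a(x)=\max\{0,f_1(x),\dots,f_m(x)\},\qquad \rho(x)=\operatorname{dist}(x,M).$$

Start from any $p_0$. If $p_k\in M$, set $p_{k+1}=p_k$. Otherwise set

$$p_{k+1}=p_k-\lambda_k\frac{F_k(p_k)}{|e_k|^2}\,e_k,\qquad F_k=\sum_j w_{kj}f_j,\qquad e_k=\nabla F_k(p_k).\tag{2}$$

Two conditions are imposed throughout.

$(*)$ The weights $w_{kj}$ sum to 1. Each nonzero weight is at least a fixed $\gamma>0$ and belongs to an inequality violated at $p_k$. At least one most violated inequality has nonzero weight.

$(**)$ $0<\lambda_k\le\beta<2$ and $\sum_k\lambda_k=\infty$.

A single nonzero weight gives the *maximal-residual rule* of [1, Theorem 1]. Weights proportional to fixed positive constants on all violated inequalities give the rule of [1, Theorem 2]. Both of those theorems also require $\inf\lambda_k>0$. The vector $e_k$ is nonzero, because $F_k(p_k)>0$ while $F_k\le0$ on $M$.

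All our upper estimates are trivial if some $p_k$ lies in $M$, so we exclude this case. Write

$$a_k=a(p_k),\qquad \rho_k=\rho(p_k),\qquad s_k=F_k(p_k)/|e_k|.$$

The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, positive constants may depend on the system and on the sequence as a whole. They do not depend on the step number or on the variables $x,t$.

The first lemma is the classical Fejér argument (see [1–3]).

**Lemma 1.** *If $F_k(y)\le0$, then*

$$|p_{k+1}-y|^2\le|p_k-y|^2-(2-\beta)\lambda_ks_k^2.\tag{3}$$

*Moreover, $s_k\gtrsim a_k$, the sequence converges to some $z\in M$, and $|p_k-z|\le2\rho_k$.*

**Proof.** Convexity gives $(e_k,p_k-y)\ge F_k(p_k)$, and (3) follows on expanding the square. Taking $y\in M$, we see that $p_k$ and $e_k$ are bounded and that $\sum\lambda_ks_k^2<\infty$. Since $F_k(p_k)\ge\gamma a_k$, we have $s_k\gtrsim a_k$. Hence $\liminf a_k=0$, and some limit point $z$ belongs to $M$. By (3), the whole sequence converges to $z$. Finally, $|p_k-z|\le|p_k-y|+|z-y|\le2|p_k-y|$ for every $y\in M$. ∎

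Let $d\ge2$ be an integer. We say that a convex function $f$ has *type at most $d$* at $z$ if $f$ is of class $C^d$ near $z$ and the following holds on every line through $z$: either $f$ is affine on the line, or one of its derivatives of orders $2,\dots,d$ along the line is nonzero at $z$. This is the usual notion of finite line type [4], except that affine directions are permitted. A convex polynomial of degree at most $d$ has type at most $d$ everywhere.

For the rest of this section, suppose that all the $f_j$ have type at most $d$ at the limit $z$, and place the origin at $z$. Replace every $f_j$ with $f_j(0)<0$ by the zero function. This does not affect the steps with large $k$, or the functions $a$ and $\rho$ near $0$. We then have

$$f_j(x)=(b_j,x)+q_j(x),\qquad b_j=\nabla f_j(0),\qquad q_j\ge0 .$$

**Lemma 2.** *The set $V_j=\{x\mid q_j(x)=0\}$ is a subspace, and $q_j$ is invariant under translations by $V_j$. Near $0$,*

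$$\operatorname{dist}(x,V_j)^d\lesssim q_j(x),\qquad |\nabla q_j(x)|^2\lesssim q_j(x).$$

**Proof.** If $q_j(x)=0$, then $q_j$ vanishes on the segment $[0,x]$. By the type condition, it vanishes at all multiples of $x$. The convex set $V_j$ is therefore a subspace. For $v\in V_j$, convexity gives

$$q_j(x+v)\le(1-\varepsilon)q_j\big(x/(1-\varepsilon)\big)+\varepsilon q_j(v/\varepsilon).$$

Letting $\varepsilon\to0$ and then replacing $v$ by $-v$ proves the invariance.

For a unit vector $u\perp V_j$, let $P_u$ be the Taylor polynomial of degree $d$ of $t\mapsto q_j(tu)$. It is nonzero, so by compactness the largest modulus of its coefficients is bounded below uniformly in $u$. Equivalence of norms on polynomials gives $\max_{[0,t]}|P_u|\gtrsim t^d$ for $0<t\le1$. The Taylor remainder is $o(t^d)$ uniformly in $u$, and $q_j(tu)$ is nondecreasing for $t\ge0$. Hence $q_j(tu)\gtrsim t^d$ for small $t>0$, which proves the first estimate.

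Let $B>0$ bound the Hessian of $q_j$ near $0$. The second estimate follows from

$$0\le q_j\big(x-B^{-1}\nabla q_j(x)\big)\le q_j(x)-\frac{|\nabla q_j(x)|^2}{2B}.\qquad∎$$

**Remark.** A real-analytic convex function on $R^n$ has finite type at every point. Indeed, analyticity shows that the zero set $V$ of its remainder $q$ is a subspace, and $q$ is $V$-invariant as above. The unit vectors in $V^\perp$ along which the derivatives of orders $2,\dots,i$ vanish form compact sets. These sets decrease with $i$ and have empty intersection, so one of them is empty.

We shall use two classical facts about finitely many vectors $b_j$ in a Euclidean space.

- *Hoffman's bound* [5]: the distance from $x$ to the cone $\{y\mid (b_j,y)\le0\text{ for all }j\}$ is at most a constant times $\max_j(b_j,x)^+$. In particular, the distance to an intersection of finitely many subspaces is at most a constant times the sum of the distances to them.
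- *Motzkin's alternative* [6]: for a set $I$ of indices, either some $v$ satisfies $(b_j,v)<0$ for $j\in I$ and $(b_j,v)\le0$ for $j\notin I$, or $\sum\omega_jb_j=0$ for some $\omega_j\ge0$ that are not all zero on $I$.

The next lemma is a form of the Hölder error bounds known for quadratic and polynomial systems [7–9]. Its proof follows their method of successive reduction to subspaces.

**Lemma 3.** *Let $L$ be a subspace. Let $\kappa(L)$ be the smaller of $\dim L$ and the number of functions $q_j$ that do not vanish identically on $L$. Then, near $0$,*

$$\rho(x)^{d^{\kappa(L)}}\lesssim a(x)+\operatorname{dist}(x,L).$$

**Proof.** Since $a$ and $\rho$ are Lipschitz near $0$, it suffices to consider $x\in L$. We use induction on $\dim L$, the case $L=\{0\}$ being trivial. Apply Motzkin's alternative in $L$ to the projections of the $b_j$, with $I=\{j\mid q_j\not\equiv0\text{ on }L\}$.

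Suppose that the vector $v\in L$ exists. Hoffman's bound gives $x'\in L$ with $|x-x'|\lesssim a(x)$ and $(b_j,x')\le0$ for $j\notin I$. Near $0$, the derivatives along $v$ of the $f_j$, $j\in I$, are at most a negative constant. Therefore $x'+Ca(x)v\in M$ for a large fixed $C$ and all small $x$. Thus $\rho(x)\lesssim a(x)$.

In the other case, $\sum\omega_jq_j(x)=\sum\omega_jf_j(x)\lesssim a(x)$ on $L$. Choose $j\in I$ with $\omega_j>0$, and put $L'=L\cap V_j$. By Lemma 2, $\operatorname{dist}(x,L')\lesssim a(x)^{1/d}$. Since $\dim L'<\dim L$ and $\kappa(L')\le\kappa(L)-1$, the induction hypothesis completes the proof. ∎

Put

$$(D,H)=\begin{cases}(d^{\,n-1},\ d^{\,n}),& m\ge n,\\ (d^{\,m}/2,\ d^{\,m}),& m<n.\end{cases}\tag{4}$$

Thus $2\le D<H$. Lemma 3 with $L=R^n$ gives

$$\rho(x)^H\lesssim a(x),\tag{5}$$

and so $s_k\gtrsim\rho_k^H$. We now show that each step either satisfies this estimate with $D$ in place of $H$ or contracts an auxiliary distance.

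**Lemma 4 (basic).** *The steps with large $k$ can be divided into "long" and "short" ones, and a bounded sequence $\delta_k\ge0$ can be chosen, so that*

a) *at a long step, $s_k\gtrsim\rho_k^D$ and $\delta_{k+1}\le\delta_k+\lambda_ks_k$;*

b) *at a short step, $\delta_k\gtrsim\rho_k^H$ and $\delta_{k+1}\le(1-c\lambda_k)\delta_k$, with a fixed $c>0$.*

**Proof.** Let $J_0=\{j\mid b_j=0\}$ and $J_1=\{j\mid b_j\ne0\}$. Motzkin's alternative leaves two cases.

*Case 1: $\sum_{j\in S}\omega_jb_j=0$ for a nonempty $S\subset J_1$ and positive $\omega_j$.* The set $S$ has at least two elements. Since $(b_j,x)\le a(x)$ for every $j$, the linear relation gives

$$|(b_j,x)|\lesssim a(x),\qquad q_j(x)\lesssim a(x)\qquad (j\in S).$$

If $m\ge n$, apply Lemma 3 to $L=b_j^\perp$ for some $j\in S$. This gives $\rho^{d^{n-1}}\lesssim a$.

If $m<n$, apply it to $L=\bigcap_{j\in S}V_j$. Here $\kappa(L)\le m-2$ and $\operatorname{dist}(x,L)\lesssim a(x)^{1/d}$, so $\rho^{d^{m-1}}\lesssim a$.

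In either event $\rho_k^D\lesssim a_k\lesssim s_k$. We call every step long and take $\delta_k=0$.

*Case 2: some $v$ satisfies $(b_j,v)<0$ for all $j\in J_1$.* Call a step long if all its nonzero weights have indices in $J_0$, and short otherwise.

Consider a long step. If $m<n$, Lemma 2 gives $|e_k|^2\lesssim F_k(p_k)$. By (5),

$$s_k\gtrsim a_k^{1/2}\gtrsim\rho_k^{H/2}=\rho_k^D.$$

If $m\ge n$, put $V=\bigcap_{j\in J_0}V_j$. This is a proper subspace, since $F_k(p_k)>0$, and $\operatorname{dist}(x,V)\lesssim a(x)^{1/d}$. When $\dim V\le n-2$, Lemma 3 gives $\rho_k^D\lesssim a_k\lesssim s_k$.

When $\dim V=n-1$, each $f_j$ with $j\in J_0$ is a function of the signed distance $\xi$ to $V$ alone. This function is either identically zero or has a zero of order at most $d$ at $\xi=0$. Taylor's formula gives $|\xi|\,|\nabla f_j|\lesssim f_j$, whence $s_k\gtrsim\operatorname{dist}(p_k,V)$. By Lemma 3,

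$$\rho_k^D\lesssim a_k+\operatorname{dist}(p_k,V)\lesssim s_k .$$

It remains to choose $\delta_k$. If $J_1$ is empty, there are no short steps and we take $\delta_k=0$. Otherwise put

$$\varphi=\sum_{j\in J_0}f_j\ge0,\qquad g=\max_{j\in J_1}f_j+\varphi/\gamma,\qquad N=\{x\mid g(x)\le0\},$$

and let $\delta_k=\operatorname{dist}(p_k,N)$. Note that $0\in N$. The second inequality in a) is the triangle inequality.

Since $\nabla\varphi(0)=0$, the function $g$ decreases along $v$ at a uniform rate near $0$. Thus $x+Cg(x)v\in N$ for a large fixed $C$, whenever $x$ is small and $g(x)>0$. As $g$ is also Lipschitz near $0$, we have $\operatorname{dist}(x,N)\asymp g(x)$ at such points.

At a short step, $\max_{j\in J_1}f_j(p_k)>0$, so $a_k\le g(p_k)\lesssim a_k$. Consequently $\delta_k\asymp a_k\gtrsim\rho_k^H$. The total weight on $J_1$ is at least $\gamma$, so for every $y\in N$,

$$F_k(y)\le\gamma\big(-\varphi(y)/\gamma\big)+\varphi(y)=0.$$

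Apply (3) with the point of $N$ nearest to $p_k$. Since $s_k\gtrsim a_k\asymp\delta_k$, we obtain $\delta_{k+1}^2\le(1-2c\lambda_k)\delta_k^2$ for some $c>0$. This proves b). ∎

**II.** The rate of convergence is described by a scalar equation. With $D,H$ as in (4), put

$$\mu_i=\min_{l\le i}\lambda_l,\qquad u_i(t)=\frac{\mu_i}{\ln(1+\mu_it^{D-H})},\qquad W_k(t)=\sum_{i<k}\lambda_iu_i(t).$$

The functions $u_i$ and $W_k$ increase for $t>0$. For $k\ge1$, let $r_k$ be the unique positive root of

$$r^{2D-2}\,W_k(r)=1.\tag{6}$$

By monotonicity, $W_k(t)\lesssim t^{2-2D}$ implies $t\lesssim r_k$, and $W_k(t)\gtrsim t^{2-2D}$ implies $t\gtrsim r_k$.

For $T>0$, the function $x/\ln(1+xT)$ increases with $x>0$. Hence $u_i(t)$ is nonincreasing in $i$, and $u_i(t)\le2$ for $t\le1$. Abel's inequality therefore gives

$$\Big|\sum_{i=k}^{l-1}u_i(t)(\psi_i-\psi_{i+1})\Big|\le2\max_{k\le i\le l}\psi_i\tag{7}$$

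for $t\le1$ and any numbers $\psi_i\ge0$.

**Theorem 1.** *Let system (1) be consistent, and let $\{p_k\}$ be given by (2) under conditions $(*)$ and $(**)$. Then $p_k$ converges to a solution $z$. If the $f_j$ have type at most $d$ at $z$, then*

$$|p_k-z|=O(r_k).$$

**Proof.** By Lemma 1, $\rho_k$ decreases to zero, and it suffices to estimate $\rho_k$. For small $t>0$, the set $I(t)=\{i\mid t\le\rho_i<2t\}$ is a finite interval of indices to which Lemma 4 applies. By (3),

$$\sum_{i\in I(t)}\lambda_is_i^2\lesssim t^2.\tag{8}$$

Write

$$T=t^{D-H},\qquad u_i=u_i(t),\qquad \sigma_i=s_i/t^D,\qquad \psi_i=\ln(1+\delta_i/t^H).$$

Then $0\le\psi_i\lesssim\ln(1/t)$.

If $i\in I(t)$ is short, then $\delta_i\gtrsim t^H$, and

$$\psi_i-\psi_{i+1}\ge\frac{\delta_i-\delta_{i+1}}{t^H+\delta_i}\gtrsim\lambda_i.$$

If $i\in I(t)$ is long, then $\sigma_i\gtrsim1$, so $\lambda_iu_i\lesssim\lambda_i\sigma_i^2$. Also, Bernoulli's inequality and $\mu_i\le\lambda_i$ give

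$$u_i(\psi_{i+1}-\psi_i)\le u_i\ln(1+\sigma_i\lambda_iT)\le(1+\sigma_i)\,u_i\ln(1+\lambda_iT)\le(1+\sigma_i)\lambda_i\lesssim\lambda_i\sigma_i^2 .$$

Thus there are constants $C_1,C_2$ such that, for steps of both kinds,

$$\lambda_iu_i\le C_1u_i(\psi_i-\psi_{i+1})+C_2\lambda_is_i^2\,t^{-2D}.$$

Summing and using (7) and (8), we get

$$\sum_{i\in I(t)}\lambda_iu_i(t)\lesssim\ln(1/t)+t^{2-2D}\lesssim t^{2-2D}.\tag{9}$$

Now take $t=\rho_k$. Apart from a bounded number of initial indices, the indices $i<k$ are covered by those sets $I(2^lt)$, $l\ge0$, for which (9) is valid. Since $u_i(t)\le u_i(2^lt)$,

$$W_k(t)\lesssim1+\sum_{l\ge0}(2^lt)^{2-2D}\lesssim t^{2-2D}.$$

Hence $\rho_k\lesssim r_k$. ∎

**Corollary.** *Under the hypotheses of Theorem 1, including the type condition,*

$$|p_k-z|\lesssim\Big(\sum_{i<k}\lambda_i\Big)^{-1/(D+H-2)}.\tag{10}$$

*If $\lambda_k\asymp(k+1)^{-\theta}$ and $\theta_*=(H-D)/(2H-2)$, then for $k\ge2$,*

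$$|p_k-z|\lesssim r_k\asymp\begin{cases}\big(k^{2\theta-1}\ln k\big)^{1/(2D-2)},&0\le\theta<\theta_*,\\[2pt] k^{-(1-\theta)/(D+H-2)},&\theta_*\le\theta<1.\end{cases}\tag{11}$$

*The parameters allowed in Theorems 1 and 2 of [1] correspond to $\theta=0$.*

**Proof.** Write $T=t^{D-H}$. The inequalities $x/(1+x)\le\ln(1+x)\le x$ give $T^{-1}\le u_i(t)\le T^{-1}+\mu_i$. The lower bound and (6) yield (10).

For (11), let $t$ be the expression claimed for $r_k$. We must check that $W_k(t)\asymp t^{2-2D}$. Note that $\theta_*<1/2$ and $\mu_i\asymp\lambda_i$.

If $\theta<\theta_*$, then $k^{-\theta}T$ grows at least as a positive power of $k$. Hence $\ln(1+\mu_iT)\asymp\ln k$ for all $i<k$, and $W_k(t)\asymp k^{1-2\theta}/\ln k=t^{2-2D}$.

If $\theta\ge\theta_*$, then $T\le k^\theta$ and $k^{1-\theta}/T=t^{2-2D}$. Therefore

$$t^{2-2D}\lesssim W_k(t)\lesssim t^{2-2D}+\sum_{i=1}^k i^{-2\theta}.$$

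The last sum is $O(k^{1-2\theta}+\ln k)=O(t^{2-2D})$. ∎

**Remark.** Let $\inf\lambda_k>0$. Geometric convergence is classical for linear systems [2] and under Slater's condition [3]. Without these assumptions, the standard argument combines (3) with an error bound $\rho^H\lesssim a$ and gives the rate $k^{-1/(2H-2)}$; see [10] for a recent account. For convex polynomials, Borwein, Li and Yao [8] found explicit error-bound exponents and applied them to cyclic projections. Their question whether $H=d^n$ is admissible was answered affirmatively in [9], and this value is optimal.

An error bound used in this way therefore cannot give more than $k^{-1/(2d^n-2)}$ for all polynomial systems of degree $d$ in $R^n$. The exponent in (11) for $\theta=0$ is more than $d$ times as large. For quadratic inequalities in the plane, for example, $k^{-1/6}$ is replaced by $\sqrt{\ln k/k}$.

**III.** We turn to lower estimates. Let $d$ be even, let $\ell\ge2$, and put $G=d^{\ell-1}$. Our systems contain the functions

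$$f_j(x)=x_j^d-x_{j-1}\qquad(j=2,\dots,\ell).\tag{12}$$

Together with $f_1=x_1^d$, they form the example used for error bounds in [8, Example 3.1], where it is traced to Kollár.

Fix a small $\eta>0$, depending on $\ell$ and $d$. Let $\Omega\subset R^\ell$ be defined by

$$x_1,\dots,x_\ell>0,\qquad x_\ell\le\eta,\qquad x_{j-1}\le3x_j^d\quad(j=2,\dots,\ell).$$

In $\Omega$ we have $x_1\le\dots\le x_\ell$ and $3x_j\le(3x_\ell)^{d^{\ell-j}}$.

A *chain step* is a step (2) for a single violated inequality from (12), with $0<\lambda_k<2$. A *drop* decreases $x_1$ by some $\Delta_k\in(0,x_1)$ and leaves $x_2,\dots,x_\ell$ unchanged. For chain steps we put $\Delta_k=0$.

**Lemma 5.** *Let $p_k$ be obtained from $p_0\in\Omega$ by chain steps and drops, and let $t_k$ be the last coordinate of $p_k$. Then:*

a) *$p_k\in\Omega$ and $t_k/2\le t_{k+1}\le t_k$.*

b) *A chain step on $f_j$ gives $f_j(p_{k+1})\ge(1-\lambda_k)f_j(p_k)$ and decreases none of the other functions (12). A drop increases $f_2$ by $\Delta_k$ and leaves the other functions (12) unchanged.*

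c) *For $k<l$, with $C$ depending only on $\ell$ and $d$,*

$$t_k-t_l\le Ct_k^{G-1}\sum_{k\le i<l}\Delta_i+Ct_k^3.$$

**Proof.** A chain step on $f_j$ has the form

$$x_{j-1}'=x_{j-1}+h,\qquad x_j'=x_j-hd\,x_j^{d-1},\qquad 0<h\le2(x_j^d-x_{j-1}).$$

Thus $x_j'\ge(1-2d\eta^{2d-2})x_j$. For small $\eta$ this gives $x_j'\ge x_j/2$ and $x_{j-1}'\le2x_j^d\le3(x_j')^d$. The other inequalities defining $\Omega$ are preserved, since $x_{j-1}$ increases and $x_j$ decreases. Drops also preserve $\Omega$. This proves a). Part b) follows from convexity and the same monotonicity.

For c), put $t=t_k$ and

$$\Phi(x)=\sum_{j=1}^\ell\tau_jx_j,\qquad \tau_j=d^{\ell-j}(3t)^{d^{\ell-j}-1}.$$

At points of $\Omega$ with $x_\ell\le t$ we have

$$\tau_{j-1}\ge d\,x_j^{d-1}\tau_j,\qquad x_\ell\le\Phi(x)\le x_\ell+Ct^3.$$

From time $k$ on, a chain step changes $\Phi$ by $h(\tau_{j-1}-d\,x_j^{d-1}\tau_j)\ge0$. A drop decreases $\Phi$ by $\tau_1\Delta_i$. Comparing $\Phi(p_k)$ with $\Phi(p_l)$ gives c). ∎

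We shall apply the lemma in the following way. Suppose that $t_k\to0$. For large $k$, write $t=t_k$, and let $k'$ be the last index with $t_{k'}\ge2t$. Then $k'\to\infty$ as $k\to\infty$, and a) and c) give

$$t\le t_i\le4t\quad(k'\le i\le k),\qquad \sum_{k'\le i<k}\Delta_i\gtrsim t^{2-G}.\tag{13}$$

**Theorem 2.** *Let $d$ be even and $m\ge n\ge2$. Take $f_1=x_1^d$, the functions (12) with $\ell=n$, and $f_j=0$ for $j>n$. Start from $p_0=(\eta^{d^{n-1}},\dots,\eta^d,\eta)$ and use the maximal-residual rule with any parameters satisfying $(**)$. Then $p_k\to0$ and*

$$|p_k|\gtrsim\Big(\sum_{i<k}\lambda_i\Big)^{-1/(2D-2)}.\tag{14}$$

*If in addition $\limsup\lambda_k<1$ and $\sup\lambda_k/\mu_k<\infty$, then*

$$|p_k|\asymp r_k.$$

The additional conditions hold for every sequence decreasing to zero, for every sequence in a compact subinterval of $(0,1)$, and whenever $\lambda_k\asymp(k+1)^{-\theta}$ with $0<\theta<1$.

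**Proof.** Here $M=\{0\}$, $G=D$ and $H=dD$. Lemma 1 gives $p_k\to0$. A step on $f_1$ is a drop with $\Delta_i=\lambda_ix_1/d$, so Lemma 5 applies.

At a drop, $f_1$ is a largest residual. Therefore

$$x_j^d\le x_{j-1}+x_1^d\le2x_{j-1}\qquad(j=2,\dots,n).$$

Together with the definition of $\Omega$, this gives $x_1\asymp t_i^D$. In the interval (13), every drop thus has $\Delta_i\asymp\lambda_it^D$, and

$$\sum_{\substack{k'\le i<k\\ i\text{ a drop}}}\lambda_i\gtrsim t^{2-2D}.\tag{15}$$

Since $|p_k|\ge t$, this proves (14).

Now assume the additional conditions. The coordinate $x_2$ is positive, tends to zero, and decreases only at steps on $f_2$. There are therefore infinitely many such steps. By Lemma 5b) and $\limsup\lambda_i<1$, it follows that $f_2(p_i)\ge0$ for all large $i$.

For $k'\le i\le k$, put $\psi_i=\ln(1+f_2(p_i)/t^H)$. Then $0\le\psi_i\lesssim\ln(1/t)$. At a chain step,

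$$\psi_i-\psi_{i+1}\le-\ln(1-\lambda_i)\lesssim\lambda_i.$$

At a drop, $f_2(p_i)\le f_1(p_i)\lesssim t^H$, and $f_2$ increases by $\Delta_i\asymp\lambda_it^D$. Hence

$$\psi_{i+1}-\psi_i\ge\ln(1+c\lambda_it^{D-H})\gtrsim\ln(1+\mu_it^{D-H}).$$

It follows that $u_i(t)(\psi_{i+1}-\psi_i)\gtrsim\mu_i\gtrsim\lambda_i$ at every drop. Summing $u_i(t)(\psi_{i+1}-\psi_i)$ over $k'\le i<k$ and using (7) and (15), we obtain

$$t^{2-2D}\lesssim W_k(t)+\ln(1/t).$$

For small $t$ the logarithm can be absorbed into the left-hand side. Therefore $|p_k|\ge t\gtrsim r_k$. The opposite estimate is Theorem 1. ∎

**Theorem 3.** *Let $d$ be even, $2\le m<n$ and $0<\lambda<1$. There exist a consistent system of $m$ convex polynomial inequalities of degree at most $d$ in $R^n$, a point $p_0$, and parameters $\lambda_k\in(0,1)$ tending to $\lambda$, for which the maximal-residual rule gives*

$$|p_k-z|\asymp(\ln k/k)^{1/(d^m-2)}.$$

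**Proof.** Since $2D=d^m$, the upper estimate is (11). For the lower estimate, variables that do not occur in the system may be ignored. If $d=2$, apply Theorem 2 in $R^m$ with $\lambda_k=\lambda$.

Let $d\ge4$. Use the variables $y,x_1,\dots,x_m$, the functions (12) with $\ell=m$, and

$$f_1=y^2+x_1^d.$$

The only solution is $0$, and $2D=dG$. Choose $\sigma>0$ with $4\sigma^2/(1+\sigma^2)=\lambda$. Start from $x_j=\eta^{d^{m-j}}$ and $y=\sigma\eta^D$, so that the first step is on $f_1$. Let $t_i$ be the value of $x_m$ at time $i$.

At chain steps take $\lambda_i=\lambda$. At a step on $f_1$, choose $\lambda_i$ so that

$$p_{i+1}=p_i-h\nabla f_1(p_i),\qquad 2h=1+\sigma t_i^D/|y|.$$

This reverses the sign of $y$ and resets $|y|$ to $\sigma t_i^D$. We must check that these parameters are admissible.

By induction, $t_i$ is nonincreasing and $1/2<h\le1$. For small $\eta$, each step on $f_1$ is therefore a drop in the $x$-variables, with $\Delta_i=hd\,x_1^{d-1}<x_1$, and Lemma 5 applies. The functions (12) vanish at $p_0$, so they stay nonnegative by Lemma 5b).

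Below, $o(1)$ denotes quantities that tend to zero with $t_i$, uniformly in $\eta$. If $i'<i$ are consecutive drops, Lemma 5c) gives $t_{i'}-t_i\le Ct_{i'}^3$. Hence, at every drop,

$$|y|=\sigma t_i^D(1+o(1)),\qquad h=1+o(1).$$

At a drop we also have $0\le x_j^d-x_{j-1}\le f_1=O(t_i^{dG})$ for $j\ge2$. Descending from $j=m$ gives $x_1=t_i^G(1+o(1))$. Since $2d-2>d$,

$$f_1=(1+\sigma^2)t_i^{2D}(1+o(1)),\qquad |\nabla f_1|^2=4\sigma^2t_i^{2D}(1+o(1)).$$

Thus $\lambda_i=h|\nabla f_1|^2/f_1=\lambda+o(1)$. If $\eta$ is small enough in terms of $\lambda$, all the parameters lie in a compact subinterval of $(0,1)$. By Lemma 1, $p_k\to0$, and then $\lambda_k\to\lambda$.

In the interval (13), every drop has $\Delta_i\asymp t^{2D-G}$. The interval therefore contains at least $ct^{2-2D}$ drops. Just after a drop, $f_2\gtrsim t^{2D-G}$, whereas the next drop requires $f_2\le f_1\lesssim t^{2D}$. A chain step leaves at least the fraction $1-\lambda$ of $f_2$. Consecutive drops are thus at least $c\ln(1/t)$ steps apart, and

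$$k\gtrsim t_k^{2-2D}\ln(1/t_k).$$

Inverting this inequality gives $t_k\gtrsim(\ln k/k)^{1/(2D-2)}$. ∎

**Remark.** For all $n,m\ge2$ and even $d$, Theorems 1–3 give the exact worst-case order for convex polynomials of degree at most $d$ under the hypotheses of [1, Theorem 1]. The lower estimates concern only the maximal-residual rule. For $m\ge n$ and a fixed parameter $\lambda\in[1,2)$, inequality (14) shows that the exponent is exact, but we do not decide whether the logarithm is needed. We also do not claim sharpness when $m<n$ and $\lambda_k\to0$.

**IV.** The estimate carries over to the method for nonnegative solutions in [1, Theorem 3].

**Theorem 4.** *Suppose that (1) has a nonnegative solution and that $p_0\ge0$. Follow each step (2), taken under $(*)$ and $(**)$, by projection onto the nonnegative orthant. Then $p_k$ converges to a nonnegative solution $z$. If the $f_j$ have type at most $d$ at $z$, then $|p_k-z|=O(r_k)$, where $r_k$ is defined by (6) with $(D,H)=(d^{n-1},d^n)$.*

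**Proof.** Append the inequalities $-x_i\le0$ to (1). They hold at every $p_k$ and so never receive weight. The enlarged system has more than $n$ inequalities. Projection onto the orthant is nonexpansive, so (3) remains valid for nonnegative $y$, and $|p_{k+1}-p_k|\le\lambda_ks_k$. Thus Lemmas 1–3 apply.

In Lemma 4, let $J_1$ contain only the original indices with $b_j\ne0$. Let $J_2$ index the appended inequalities that are active at $z$. Apply Motzkin's alternative to $J_1\cup J_2$ with $I=J_1$.

If it gives a linear relation, Case 1 applies as before. Otherwise some $v$ satisfies $(b_j,v)<0$ on $J_1$ and $(b_j,v)\le0$ on $J_2$. A small positive multiple of $v$, added to a nonnegative point near $z$, then gives a nonnegative point. Case 2 therefore applies with $N$ replaced by its intersection with the orthant. The proof of Theorem 1 is unchanged. ∎

The sequence in Theorem 2 has positive coordinates, so the projection does not alter it. Theorem 4 is therefore sharp under the same conditions as those in Theorem 2.

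## References

[1] I. I. Eremin, Dokl. Akad. Nauk SSSR, 160, No. 5, 994 (1965).

[2] S. Agmon, Canad. J. Math., 6, No. 3, 382 (1954).

[3] B. T. Polyak, USSR Comput. Math. Math. Phys., 9, No. 3, 14 (1969).

[4] J. Bruna, A. Nagel, S. Wainger, Ann. of Math., 127, 333 (1988).

[5] A. J. Hoffman, J. Res. Nat. Bur. Standards, 49, 263 (1952).

[6] O. L. Mangasarian, *Nonlinear Programming*, McGraw-Hill, 1969, Ch. 2.

[7] T. Wang, J.-S. Pang, Optimization, 31, 1 (1994).

[8] J. M. Borwein, G. Li, L. Yao, SIAM J. Optim., 24, No. 1, 498 (2014); arXiv:1304.7965.

[9] *Error bound for convex inequality systems via error-bound residual functions*, arXiv:2612.36997 (2026).

[10] K. Weraarchakul, Y. Zheng, *Distance-certified Polyak-type stepsizes for subgradient methods under Hölder growth*, arXiv:2611.19788 (2026).
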